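# SIMULTANEOUS SPARSISTENCY AND RATES OF CONVERGENCE IN COVARIANCE MATRIX ESTIMATION

Claude

*Autonomous unpublished manuscript*

A fitted Gaussian model can be read through its covariance matrix, its precision matrix or its Cholesky factor. We ask how accurate a single positive definite estimator can be if it is sparsistent for more than one of these. This means that it estimates their zero entries as zero with high probability, uniformly over the parameter class. Suppose that the eigenvalues are bounded away from zero and infinity, and that the dimension $p$ and sample size $n$ satisfy $\log p\le n^{1/2}$. Let each of the three matrices have at most $s$ nonzero entries below the diagonal, where $s$ exceeds a constant. Sparsistency for one matrix is compatible with operator norm error of order $s\{\log(np)/n\}^{1/2}$. For any two, or all three, we show that when $s\le p$ the minimax error lies between constant multiples of $n^{-\exp(-cs)}$ and $n^{-\exp(-Cs)}$. Uniform consistency is then lost once $s$ reaches the order $\log\log n$. Without a sparsity restriction, it is lost at dimension $p=(\log\log n)^{1/2+o(1)}$. For the covariance and precision matrices with $s\le p$, the lower bound persists even if the nonzero entries of one of them, and of the Cholesky factor, are bounded away from zero.

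**1. Introduction.** Three kinds of zeros are used to interpret a Gaussian covariance matrix $\Sigma$. A zero of $\Sigma$ is a marginal independence, and a zero of the precision matrix $\Omega=\Sigma^{-1}$ is an independence given all other variables. For ordered variables there is also the modified Cholesky decomposition $\Omega=T^\top D^{-1}T$ [Pourahmadi (1999)], with $T$ unit lower triangular and $D$ diagonal. A zero of $T$ removes a predictor from the regression of a variable on its predecessors.

Lam and Fan (2009) treated all three by penalized likelihood. Under eigenvalue, signal strength and growth conditions, they obtained Frobenius rates of order $\{(p+s)\log p/n\}^{1/2}$ together with *sparsistency*. They used this word in a one-sided sense: true zeros must be estimated as zeros, while nonzero entries need not be found. Thresholding has this property for $\Sigma$ without any signal condition [Rothman, Levina and Zhu (2009)]. Later work on support recovery includes Ravikumar et al. (2011), Fan, Xue and Zou (2014) and Loh and Wainwright (2017) for $\Omega$, and Yu and Bien (2017) for the Cholesky factor.

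Each of these results protects the zeros of one matrix. But an estimate of any of the three parametrizations determines the others, and the inverse of a sparsistent covariance estimate may contain spurious edges. Can one fitted model be free of spurious edges in all three readings? The identity matrix is, so the question is how much accuracy must be given up.

Three variables already show that there is a cost. Consider

$$\Sigma_x=\begin{pmatrix}1&a&x\\ a&1&a\\ x&a&1\end{pmatrix}.$$

We have $\sigma_{31}=0$ when $x=0$, and $\omega_{31}=0$ when $x=a^2$. If $a$ is a small multiple of $n^{-1/4}$, the data cannot separate these cases, so the estimator must usually report both zeros. Since $\omega_{31}$ is proportional to $\sigma_{21}\sigma_{32}-\sigma_{31}\sigma_{22}$, it must then also set $\hat\sigma_{21}$ or $\hat\sigma_{32}$ to zero. An easily detected entry is thus sacrificed.

We determine how large this cost can be. For $s\le p$, the exponent of $n$ in the best possible rate is exponentially small in $s$, whichever two matrices are protected (Theorems 2 and 3). Thus a number of nonzero entries of order $\log\log n$ is enough to destroy uniform consistency. We also treat dense matrices, the Frobenius norm and minimal signal conditions.

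The closest work concerns models with prescribed zeros in both $\Sigma$ and $\Omega$. Boege et al. (2023) studied their geometry, and the algebra of the example above is their Example 2.15. MacNamara, Schlögl and Botev (2021) fitted such models for a known chordal graph, and proposed learning the graph as future work. Neither paper gives rates. Evans (2020) showed that distinguishing tangent models requires effects larger than $n^{-1/2}$. Other failures of uniformity are known in causal discovery [Robins et al. (2003), Uhler et al. (2013)] and for sparse estimators [Leeb and Pötscher (2008)]. We know of no earlier bound on the cost of simultaneous sparsistency.

The proofs borrow several ideas. The upper bound uses a theorem of Jeronimo, Perrucci and Tsigaridas (2013) on minima of integer polynomials. The lower bound adapts the classical repeated squaring construction, as in their Example 13. Polynomial equations were encoded by general Gaussian conditional independence statements in Boege (2022). Here we may use only zeros of two matrices, and must control both sparsity and conditioning. For dense matrices we use progression-free sets in the manner of Ruzsa and Szemerédi (1978).

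We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the operator, Frobenius and entrywise maximum norms. Positive constants $c,C$ may change from line to line and depend only on the eigenvalue bound $\tau$ below.

**2. Estimation with simultaneous sparsistency.** We state the conditions, define an estimator and give its rate. All proofs are in Section 5.

2.1. *Technical conditions.* Let $y_1,\dots,y_n$ be i.i.d. $N(0,\Sigma_0)$ in $\mathbb R^p$, and let $S=n^{-1}\sum_i y_iy_i^\top$. For positive definite $\Sigma$, put $M_1(\Sigma)=\Sigma$, $M_2(\Sigma)=\Omega$, $M_3(\Sigma)=T$ and

$$Z_k(\Sigma)=\{(i,j):i>j,\ M_k(\Sigma)_{ij}=0\}.$$

Fix $\tau>1$. For an integer $1\le s\le p(p-1)/2$, let $\mathcal U$ be the class of $\Sigma_0$ satisfying the following conditions.

(A) The eigenvalues of $\Sigma_0$ lie in $[1/\tau,\tau]$.

(B) Each of $\Sigma_0$, $\Omega_0$ and $T_0$ has at most $s$ nonzero entries below the diagonal.

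The choice $s=p(p-1)/2$ removes condition (B).

An estimator $\hat\Sigma$ is always positive definite, and $\hat\Omega,\hat T$ are computed from it. We call it *sparsistent for $M_k$ on a class $\mathcal V$* if

$$\inf_{\Sigma_0\in\mathcal V}P_{\Sigma_0}\{Z_k(\Sigma_0)\subset Z_k(\hat\Sigma)\}\ge0.9.\tag{2.1}$$

If this probability tends to one along every sequence of parameters in the class, then (2.1) holds for large $n$. Our lower bounds need only (2.1). Our estimators achieve probability $1-(10np)^{-1}$.

2.2. *An estimator based on thresholding and projection.* Put

$$\epsilon_n=\{\log(np)/n\}^{1/2},\qquad \lambda=K\epsilon_n,\qquad \delta=K's^{1/2}\epsilon_n.$$

We choose $K$ large, then $K'$ large, and then $c_0\le1$ small, all depending only on $\tau$. Let $\tilde\Sigma$ be $S$ with its off-diagonal entries of modulus at most $\lambda$ set to zero [Bickel and Levina (2008)]. If $s\epsilon_n>c_0$, or if $\tilde\Sigma$ is not positive definite, return $I$. Otherwise put

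$$\hat Z_k=\{(i,j):i>j,\ |M_k(\tilde\Sigma)_{ij}|\le\delta\},\qquad k=1,2,3.$$

For a triple $Z=(Z_1,Z_2,Z_3)$ of sets of positions below the diagonal, let $\mathcal M(Z)$ consist of the $\Sigma$ with eigenvalues in $[1/(2\tau),2\tau]$ and $Z_k\subset Z_k(\Sigma)$ for all $k$. This set is compact and contains $I$. Return a measurable choice of

$$\hat\Sigma\in\arg\min_{\Sigma\in\mathcal M(\hat Z)}\|\Sigma-\tilde\Sigma\|.\tag{2.2}$$

This projection is nonconvex, and we do not claim that it can be computed efficiently.

2.3. *Properties of the estimator.* We first record a routine benchmark, whose dependence on $s$ we have not optimized.

THEOREM 1 (One matrix). *For each $k$ there is an estimator such that, for every $\Sigma_0\in\mathcal U$, with probability at least $1-(10np)^{-1}$, we have $Z_k(\Sigma_0)\subset Z_k(\hat\Sigma)$ and $\|\hat\Sigma-\Sigma_0\|\le Cs\epsilon_n$.*

So uniform sparsistency for one matrix, with no signal condition, leaves the exponent of $n$ at $1/2$.

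THEOREM 2 (Sparsistency and rate of convergence). *For every $\Sigma_0\in\mathcal U$, with probability at least $1-(10np)^{-1}$, the estimator of Section 2.2 satisfies $Z_k(\Sigma_0)\subset Z_k(\hat\Sigma)$ for $k=1,2,3$, and*

$$\|\hat\Sigma-\Sigma_0\|\le C\epsilon_n^{\exp(-25s)}.$$

When $\log p\le n^{1/2}$, the bound is at most $Cn^{-\exp(-27s)}$. The next section shows that this form of dependence on $s$ is necessary.

**3. Lower bounds for simultaneous sparsistency.** The results of this section apply to every estimator and to each of the three pairs of matrices.

3.1. *Rates and thresholds for consistency.* For a sufficiently large absolute constant $C_0$, define

$$s^*=\max\{\min(s,p),\ s\exp(-C_0\sqrt{\log s})\}.$$

THEOREM 3 (Lower bound). *Let $s\ge C$, and let $\hat\Sigma$ be sparsistent on $\mathcal U$ for two of the three matrices. Then for some $\Sigma_0\in\mathcal U$, with probability at least $1/2$,*

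$$\|M_k(\hat\Sigma)-M_k(\Sigma_0)\|_{\max}\ge c\,n^{-\exp(-cs^*)},\qquad k=1,2,3.$$

The same bound follows in operator norm. For $s\le p$ and $\log p\le n^{1/2}$, Theorems 2 and 3 match up to a constant factor and the constant multiplying $s$.

For larger $s$ we have $s^*=s^{1-o(1)}$, and we do not know whether $s^*$ can be replaced by $s$. Without condition (B), both bounds have exponent $\exp(-p^{2+o(1)})$. It is therefore the number of parameters, rather than the number of variables, that governs the exponent.

COROLLARY 1. *Let $n\to\infty$, with $p$ and $s$ depending on $n$ and $\log p\le n^{1/2}$. Consistency refers to the operator norm, uniformly on $\mathcal U$.*

(i) *If $s\le c\log\log n$, there is a consistent estimator that is sparsistent on $\mathcal U$ for all three matrices.*

(ii) *If $\min(s,p)\ge C\log\log n$, no consistent estimator is sparsistent on $\mathcal U$ for two of them.*

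(iii) *Without condition (B), the conclusion of (i) holds if $p\le c(\log\log n)^{1/2}$. The conclusion of (ii) holds if $p\ge(\log\log n)^{1/2+\varepsilon}$ for a fixed $\varepsilon>0$.*

3.2. *The Frobenius norm.* Beyond this threshold, many entries must be sacrificed.

THEOREM 4. *Let $n\ge16$ and $\min(s,p)\ge C\log\log n$. If $\hat\Sigma$ is sparsistent on $\mathcal U$ for two of the three matrices, then*

$$\sup_{\Sigma_0\in\mathcal U}E\|\hat\Sigma-\Sigma_0\|_F^2\ge c\,\frac{\min(s,p)}{\log\log n}.$$

The diagonal of $S$ is sparsistent for all three matrices, and its risk is at most $2\tau^2\{\min(s,p)+p/n\}$. When $s\asymp p$, no such estimator improves on this worst-case risk by more than a factor of order $\log\log n$. The squared rate of Lam and Fan (2009) for one matrix, under their conditions, is $(p+s)\log p/n$.

**4. Extension to minimal signal conditions.** The cost disappears if none of the three matrices has small nonzero entries.

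THEOREM 5. *Let $\Sigma_0\in\mathcal U$ and $s\epsilon_n\le c_0$. Suppose all nonzero off-diagonal entries of $\Sigma_0$, $\Omega_0$ and $T_0$ exceed $2\delta$ in modulus. Then the error bound in Theorem 2 improves to $Cs^{1/2}\epsilon_n$.*

This covers any fixed $\Sigma_0$ as $n\to\infty$, so the uniformity in (2.1) is essential to our lower bounds.

The usual assumption, as in Lam and Fan (2009), concerns only the matrix being penalized. That is not enough here, even with signals of constant size in two of the matrices. For $k\in\{1,2\}$, let $\mathcal U_k(\beta)$ consist of the $\Sigma_0\in\mathcal U$ such that, for both $j\ne k$, all nonzero off-diagonal entries of $M_j(\Sigma_0)$ have modulus at least $\beta$.

THEOREM 6 (Lower bound with strong signals). *There is $\beta>0$, depending only on $\tau$, with the following property. Let $s\ge C$ and $k\in\{1,2\}$, and let $\hat\Sigma$ be sparsistent on $\mathcal U_k(\beta)$ for $M_k$ and for one other matrix. Then for some $\Sigma_0\in\mathcal U_k(\beta)$, with probability at least $1/2$,*

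$$\|\hat\Sigma-\Sigma_0\|\ge c\,n^{-\exp\{-c\min(s,p)\}}.$$

**5. Proofs.** We begin with five lemmas. The first two give the upper bounds. The third reduces the lower bounds to a problem about orthogonal columns, and the last two solve that problem.

LEMMA 1. *Let $\Sigma_0\in\mathcal U$ and $s\epsilon_n\le c_0$. With probability at least $1-(10np)^{-1}$, the matrix $\tilde\Sigma$ is positive definite, $\|\tilde\Sigma-\Sigma_0\|\le\delta$, and all entries of $\tilde\Omega,\tilde T,\tilde D$ are within $\delta$ of their true values. On this event, $Z_k(\Sigma_0)\subset\hat Z_k$, and $|M_k(\Sigma_0)_{ij}|\le2\delta$ on $\hat Z_k$.*

PROOF. Bernstein's inequality gives $P(|S_{ij}-\sigma^0_{ij}|>x)\le2\exp\{-cn\min(x^2,x)\}$. Since $\epsilon_n\le1$, a union bound gives $\|S-\Sigma_0\|_{\max}\le\lambda$ with the stated probability when $K$ is large.

On this event $\tilde\Sigma$ has every zero of $\Sigma_0$, and its other off-diagonal errors are at most $2\lambda$. Hence

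$$\|\tilde\Sigma-\Sigma_0\|\le\lambda+2\lambda(2s)^{1/2}\le4s^{1/2}\lambda\le1/(2\tau).$$

All leading principal submatrices of $\tilde\Sigma$ therefore have eigenvalues in $[1/(2\tau),2\tau]$. Their inverses are within $8\tau^2s^{1/2}\lambda$ of the true ones in operator norm. The last row of the inverse of the $i$th leading submatrix of a covariance matrix is $(t_{i1},\dots,t_{i,i-1},1)/d_i$. This gives the entrywise bounds when $K'$ is large. The last assertion follows from the definition of $\hat Z_k$. □

We use the following case of Theorem 1 of Jeronimo, Perrucci and Tsigaridas (2013). Let a compact connected subset of $\mathbb R^\nu$, $\nu\ge2$, be defined by $m$ polynomial inequalities $f_i\ge0$. Suppose that the $f_i$ and a polynomial $g$ have integer coefficients of modulus at most $h$, and degrees at most an even integer $d$. Then the minimum of $g$ on the set is either zero or has modulus at least

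$$\{2^{4-\nu/2}\max(h,2\nu+2m)\,d^\nu\}^{-\nu2^\nu d^\nu}.\tag{5.1}$$

LEMMA 2. *Let $\Sigma_0\in\mathcal U$ and $0<\eta\le1$. Suppose that, for $k=1,2,3$, we have $Z_k\supset Z_k(\Sigma_0)$ and $|M_k(\Sigma_0)_{ij}|\le\eta$ on $Z_k$. Then some $\Sigma^*\in\mathcal M(Z)$ satisfies $\|\Sigma^*-\Sigma_0\|\le C\eta^{\exp(-25s)}$.*

PROOF. A variable independent of all the others has no nonzero off-diagonal entry in any of the three matrices, and does not affect their other entries. We leave such variables unchanged and remove them. If none remain, take $\Sigma^*=\Sigma_0$. Otherwise we may assume $2\le p\le2s$.

Take as unknowns the diagonal entries of symmetric matrices $\Sigma,\Omega$ and of a diagonal matrix $E$. Add the entries of $\Sigma,\Omega,T$ below the diagonal and outside $Z_1,Z_2,Z_3$, respectively. Entries in these three sets are fixed at zero, and $T$ is unit lower triangular. There are $\nu\le3p+3s\le9s$ unknowns. The polynomial

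$$g=\|\Sigma\Omega-I\|_F^2+\|\Omega-T^\top ET\|_F^2$$

has degree at most 6 and integer coefficients of modulus at most $2p^2(p+1)^2$.

Let $x^0$ list the true values of the unknowns, with $E=D_0^{-1}$. The matrices $\Sigma_0,\Omega_0,T_0,D_0^{-1}$ have norm at most $\tau$. Deleting the entries in $Z_k$ changes $M_k(\Sigma_0)$ by at most $(2s)^{1/2}\eta$ in Frobenius norm. Thus $g(x^0)\le Cs^2\eta^2$.

Put $\Lambda=9s\cdot12^{9s}$ and $\rho=\eta^{1/\Lambda}$. For an integer $q\ge1$, consider the box

$$\lfloor qx_i^0\rfloor\le qx_i\le\lfloor qx_i^0\rfloor+1,\qquad i=1,\dots,\nu.$$

Apply (5.1) with $d=6$, $m=2\nu$ and $h\le Cs^4q$. The minimum of $g$ on the box is either zero or at least $(C_1^sq)^{-\Lambda}$. It is also at most $g(x^0)\le(C_2^s\rho)^\Lambda$. Here $C_1,C_2\ge1$ depend only on $\tau$. With $C_3=C_1C_2$, it follows that $g$ has a zero in the box whenever $q<1/(C_3^s\rho)$.

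Let $C_4=6C_3$, and suppose first that $C_4^s\rho\le1/(2\tau)$. We can choose such a $q$ with $1/q\le2C_3^s\rho$. Let $(\Sigma^*,\Omega^*,T^*,E^*)$ be a zero of $g$ in that box. Then

$$\|\Sigma^*-\Sigma_0\|\le p\max(1/q,\eta)\le C_4^s\rho\le1/(2\tau).$$

So $\Sigma^*$ has eigenvalues in $[1/(2\tau),2\tau]$. Since $g=0$, its inverse is $\Omega^*$ and, by uniqueness, its Cholesky factor is $T^*$. Thus $\Sigma^*\in\mathcal M(Z)$. Its error is at most $(C_4^s\rho)^{1/s}=C_4\eta^{1/(s\Lambda)}$.

If instead $C_4^s\rho>1/(2\tau)$, then $C_4\eta^{1/(s\Lambda)}>1/(2\tau)$. In this case $\Sigma^*=I$ has error at most $\tau\le2\tau^2C_4\eta^{1/(s\Lambda)}$. Finally, $s\Lambda\le e^{25s}$. □

We turn to the lower bounds. Suppose a covariance matrix is split into two blocks, and that $P=\Sigma_{11}$ and $Q=\Omega_{22}$ are diagonal. With $A=\Sigma_{21}P^{-1}$, block inversion gives

$$\begin{gathered}\Sigma=\begin{pmatrix}P&PA^\top\\ AP&Q^{-1}+APA^\top\end{pmatrix},\qquad
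\Omega=\begin{pmatrix}P^{-1}+A^\top QA&-A^\top Q\\ -QA&Q\end{pmatrix},\\
T=\begin{pmatrix}I&0\\ -A&I\end{pmatrix}.\end{gathered}\tag{5.2}$$

Let $B$ be a matrix with $p$ rows and columns in total; a smaller matrix is first padded with zero columns. Taking $P$ and $Q$ to be identity matrices, define $\Sigma^{[1]}(B)$ by $A=B^\top$, and $\Sigma^{[2]}(B)$ by $A=B$. There is one variable for each row of $B$ and one for each column.

For $\Sigma^{[k]}(B)$, the matrix $M_k$ has the diagonal block $I+B^\top B$, and $M_{3-k}$ has the diagonal block $I+BB^\top$. Condition (A) holds if $\|B\|\le\tau^{1/2}-1$, because $\|T\|,\|T^{-1}\|\le1+\|B\|$. We fix the scale

$$\gamma=\min(1,\tau^{1/2}-1)/17.$$

Say that a matrix $H$ *inherits the zeros of $B$* if $H_{ru}=0$ whenever $B_{ru}=0$, and two distinct columns of $H$ are orthogonal whenever those of $B$ are.

LEMMA 3. *Let $k\in\{1,2\}$ and $\|B-B'\|_F\le n^{-1/2}/4$. Suppose $\hat\Sigma$ is sparsistent for $M_k$ and one other matrix on a class containing $\Sigma^{[k]}(B)$ and $\Sigma^{[k]}(B')$. Under $\Sigma_0=\Sigma^{[k]}(B)$, with probability at least $1/2$, there is a matrix $H$ that inherits the zeros of both $B$ and $B'$ and has the following properties.*

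(a) *If $H_{ru}=0$, the entries of $\hat\Sigma,\hat\Omega,\hat T$ linking row variable $r$ and column variable $u$ vanish.*

(b) *For columns $u\ne v$, the entry of $M_k(\hat\Sigma)$ linking $u$ and $v$ is $(H^\top H)_{uv}$.*

PROOF. Under either law the first block $\xi$ is standard normal, and the second is conditionally $N(A\xi,I)$. The Kullback–Leibler divergence between the two samples is therefore $n\|B-B'\|_F^2/2\le1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$.

With probability at least $1-0.3-1/8>1/2$, then, $\hat\Sigma$ has the zeros of $\Sigma_0$ in both protected matrices, and has the zeros of $\Sigma^{[k]}(B')$ in $M_k$. We work on this event.

The blocks $\hat\Sigma_{11}$ and $\hat\Omega_{22}$ are diagonal. This is immediate if the protected matrices are $\Sigma$ and $\Omega$. If one of them is $T$, both diagonal blocks of $\hat T$ are identity matrices, so $\hat\Sigma_{11}=\hat D_{11}$ and $\hat\Omega_{22}=\hat D_{22}^{-1}$.

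Thus $\hat\Sigma$ has the form (5.2) for some $\hat P,\hat Q,\hat A$. Take $H=\hat P^{1/2}\hat A^\top$ if $k=1$, and $H=\hat Q^{1/2}\hat A$ if $k=2$. The three lower left blocks in (5.2) all have the zero pattern of $\hat A$, which gives (a). The diagonal blocks give (b). The zeros imposed on $M_k(\hat\Sigma)$ now show that $H$ inherits the zeros of $B$ and of $B'$. □

We build $B$ from a walk $z_0,\dots,z_N$, $N\ge3$, with vertex set $V=\{z_0,\dots,z_N\}$. Write $u\to v$ (a *step*) if $(u,v)=(z_t,z_{t+1})$ for some $t$. Write $u\Rightarrow v$ (a *jump*) if $(u,v)=(z_t,z_{t+3})$ for some $t$. The walk is *admissible* if it has four properties.

(W1) Each vertex is visited only at times in one residue class modulo 9, and no step is taken twice.

(W2) If $z_t\to w\to z_{t+2}$, then $w=z_{t+1}$.

(W3) If $t\le N-3$, $z_t\Rightarrow w$ and $z_{t+2}\to w$, then $w=z_{t+3}$.

(W4) Each vertex has jumps to at most two vertices and from at most two vertices.

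The *straight walk* $z_t=t$ is admissible.

Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers, and put

$$a=\tfrac12n^{-1/(2F_N)},\qquad x_t=a^{F_{t+1}}.\tag{5.3}$$

Then $x_0=x_1=a$, $x_{t+2}=x_tx_{t+1}$ and $x_{N-1}\le n^{-1/2}/4$. Given an admissible walk, define a $V\times V$ matrix $G$ by

$$G_{vv}=1,\qquad G_{z_{t+1},z_t}=x_t,\qquad G_{z_t,z_{t+1}}=-x_t,\qquad G_{z_{t+3},z_t}=1,$$

with all other entries zero. By (W1), these assignments do not conflict. Call $(z_N,z_{N-1})$ the *last cell*, and let $G'$ be $G$ with this entry set to zero.

LEMMA 4. *We have $\|G\|,\|G'\|\le5$. If $H$ inherits the zeros of $G$ and vanishes at the last cell, then $H$ vanishes at a cell where $G$ is at least $a$.*

PROOF. The diagonal part of $G$ has norm 1, and the jump part has norm at most 2 by (W4). Each of the other two parts has Frobenius norm at most $(\sum_t x_t^2)^{1/2}<1$. The same bounds hold for $G'$.

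The nonzero entries of column $z_t$ lie at its predecessors, at itself, at its successors and at its jump targets. These rows have residue classes $t-1$, $t$, $t+1$ and $t+3$, respectively.

Columns $z_t$ and $z_{t+1}$ can thus overlap only in classes $t$ and $t+1$, and hence only in rows $z_t$ and $z_{t+1}$. Their inner product is $-x_t+x_t=0$.

For $t\le N-3$, columns $z_t$ and $z_{t+2}$ can overlap only in classes $t+1$ and $t+3$. By (W2) and (W3), they overlap only in rows $z_{t+1}$ and $z_{t+3}$. Their inner product is $-x_tx_{t+1}+x_{t+2}=0$.

Write $f_t=H_{z_{t+1},z_t}$ and $b_t=H_{z_t,z_{t+1}}$. Since $H$ inherits the zeros of $G$,

$$H_{z_t,z_t}\,b_t+f_t\,H_{z_{t+1},z_{t+1}}=0,\qquad f_t\,b_{t+1}+H_{z_{t+3},z_t}\,f_{t+2}=0,$$

for $t\le N-1$ and $t\le N-3$, respectively.

Suppose that $f_0$, $f_1$ and all diagonal entries of $H$ are nonzero. If $f_t$ and $f_{t+1}$ are nonzero, the first equation gives $b_{t+1}\ne0$, and the second gives $f_{t+2}\ne0$. By induction $f_{N-1}\ne0$, a contradiction. So $H$ vanishes at a cell where $G$ equals $a$ or 1. □

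For dense matrices we need a walk that reuses its vertices many times. Behrend (1946) proved that, for $m\ge2$, some $\mathcal A\subset\{1,\dots,m\}$ of size at least $m\exp(-C\sqrt{\log m})$ contains no nontrivial three-term arithmetic progression. Here $C$ is absolute.

LEMMA 5. *For every $m\ge2$ there is an admissible walk with $|V|\le39m$ and $N\ge m^2\exp(-C\sqrt{\log m})$.*

PROOF. For integers $l$, let $\kappa_l=1+(l\bmod3)$ and $\Delta_l=\kappa_{l+1}-\kappa_l$. Thus $\Delta_l$ runs periodically through $1,1,-2$. For $d\in\mathcal A$, define *run $d$* to be the sequence of integer vertices

$$w_l(d)=l+9\kappa_ld,\qquad l=0,\dots,9m+5.$$

Concatenate the runs in any order. After each run insert three *fresh* vertices, which are not integers and are used nowhere else. There are at most $36m$ integer vertices and $3m$ fresh ones, and $N+1=(9m+9)|\mathcal A|$. It remains to check admissibility.

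(W1). The time of the visit $w_l(d)$, the index $l$ and the integer $w_l(d)$ are congruent modulo 9. A step $u\to v$ in run $d$ therefore satisfies

$$v-u=1+9\Delta_ud,\tag{5.4}$$

so the step determines $d$. Run $d$ visits $u$ only once, at $l=u-9\kappa_ud$. Steps involving a fresh vertex also occur only once.

(W2). Let $u=z_t$ and $v=z_{t+2}$. If either is fresh, it has a unique successor or predecessor, and the claim follows. Otherwise $w$ and $z_{t+1}$ are integers, since fresh vertices come in threes. Let $z_t,z_{t+1},z_{t+2}$ lie in run $d$, and let the steps $u\to w$ and $w\to v$ lie in runs $d'$ and $d''$. By (5.4),

$$\Delta_ud'+\Delta_{u+1}d''=(\Delta_u+\Delta_{u+1})d.$$

This is one of the equations $d'+d''=2d$, $d+d'=2d''$ and $d+d''=2d'$. Each forces $d=d'=d''$, so $w=z_{t+1}$.

(W3). Again the claim is immediate if $u=z_t$ or $v=z_{t+2}$ is fresh. Otherwise these two visits lie in one run $d$. Choose $r$ with $(u,w)=(z_r,z_{r+3})$.

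If $w$ is fresh, its only predecessor is $z_{r+2}$, so $z_{r+2}=v$. Then (W2) gives $z_{r+1}=z_{t+1}$, and (W1) gives $r=t$.

If $w$ is an integer, the jump lies within a run, so $w=u+3$. Three consecutive values of $\Delta$ sum to zero, and hence $w-v=1+9\Delta_vd$. The step $v\to w$ therefore lies in run $d$. That run visits $v$ only at time $t+2$, so $w=z_{t+3}$.

(W4). An integer $u$ jumps either to $u+3$ or to a fresh vertex. In the second case $u=w_l(d)$, where $l$ is one of the last three indices of a run. The residue of $u$ determines $l$, and then $u$ determines $d$. So there is at most one fresh target. The same argument with the first three indices handles jumps into $u$. Fresh vertices are visited only once. □

PROOF OF THEOREM 1. If $s\epsilon_n>c_0$, use $I$, whose error is at most $\tau$. Otherwise delete the entries of $M_k(\tilde\Sigma)$ in $\hat Z_k$. Do this symmetrically if $k\le2$, and keep $\tilde D$ if $k=3$. Return the corresponding covariance matrix, or $I$ if it is undefined or not positive definite.

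On the event of Lemma 1, the thresholded matrix has every zero of $M_k(\Sigma_0)$. Its operator norm error is at most $\delta+2\delta(2s)^{1/2}\le Cs\epsilon_n$. For $k=3$, the same order of error holds for $\hat T^\top\tilde D^{-1}\hat T$. When $c_0$ is small, condition (A) gives positive definiteness and shows that inversion preserves the order of the error. □

PROOF OF THEOREM 2. Put $\theta=e^{-25s}\le1/s$. If $s\epsilon_n>c_0$, then $\epsilon_n^\theta\ge(c_0/s)^{1/s}\ge c_0/2$, so $I$ satisfies the bound.

Otherwise work on the event of Lemma 1, where $Z_k(\Sigma_0)\subset\hat Z_k\subset Z_k(\hat\Sigma)$. Apply Lemma 2 with $Z=\hat Z$ and $\eta=2\delta\le1$. By (2.2),

$$\|\hat\Sigma-\Sigma_0\|\le2\|\tilde\Sigma-\Sigma_0\|+\|\Sigma^*-\Sigma_0\|\le C\delta^\theta\le C\epsilon_n^\theta,$$

where the last step uses $s^\theta\le2$. □

PROOF OF THEOREM 3. At least one protected matrix has index $k\in\{1,2\}$. For an admissible walk, take $B=\gamma G$ and $B'=\gamma G'$. Both $\Sigma^{[k]}(B)$ and $\Sigma^{[k]}(B')$ satisfy (A) by Lemma 4. We give two walks for which they also satisfy (B) and fit in dimension $p$.

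The first is the straight walk with $N+1=\lfloor\min(s,p)/8\rfloor$. Here $G$ has at most $4(N+1)$ nonzero entries, and $G^\top G$ and $GG^\top$ have bandwidth at most 4. The same holds for $G'$. So each matrix in (5.2) has at most $8(N+1)\le s$ nonzero entries below the diagonal, and $2|V|\le p$.

The second is the walk of Lemma 5 with $m=\lfloor(s/2)^{1/2}/39\rfloor$. It uses $2|V|\le(2s)^{1/2}\le p$ variables, and these form at most $s$ pairs.

The longer of the two walks has $N\ge cs^*$. By (5.3), Lemma 3 applies. With probability at least $1/2$, it gives a matrix $H$ that inherits the zeros of $G$ and vanishes at the last cell. By Lemma 4 and property (a), each of $\hat\Sigma,\hat\Omega,\hat T$ then vanishes at an entry whose true modulus is at least $\gamma a$. Since $2F_N\ge e^{cN}$, we have $a\ge\frac12n^{-\exp(-cs^*)}$. □

PROOF OF COROLLARY 1. In (i), a small $c$ gives $e^{-27s}\ge(\log n)^{-1/2}$. The bound of Theorem 2 is then at most $C\exp(-\sqrt{\log n})$. If $s^*\ge C\log\log n$, the bound of Theorem 3 stays away from zero, which gives (ii). For (iii), use $s=p(p-1)/2$ and $s^*=s^{1-o(1)}$. □

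PROOF OF THEOREM 4. Use the straight walk with the smallest $N\ge3$ such that $F_N\ge\log n$. Then $N\le C\log\log n$ and $a\ge1/4$. Let $B$ be the direct sum of $m=\lfloor\min(s,p)/\{8(N+1)\}\rfloor\ge1$ copies of $\gamma G$. Let $B_i'$ be $B$ with its $i$th copy replaced by $\gamma G'$. With $k$ chosen as in the proof of Theorem 3, all the resulting covariance matrices lie in $\mathcal U$.

Apply Lemmas 3 and 4 to each pair $(B,B_i')$. Under the single law $\Sigma_0=\Sigma^{[k]}(B)$, each copy contains an error of size at least $\gamma/4$ with probability at least $1/2$. Summing over the copies gives $E\|\hat\Sigma-\Sigma_0\|_F^2\ge m\gamma^2/32$. □

PROOF OF THEOREM 5. On the event of Lemma 1, $\hat Z_k=Z_k(\Sigma_0)$ for every $k$. Thus $\Sigma_0$ is feasible in (2.2), and $\|\hat\Sigma-\Sigma_0\|\le2\delta$. □

PROOF OF THEOREM 6. We represent the small entries of $G$ as inner products of vectors that have no small nonzero coordinates.

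Use the straight walk, so that each row and column of $G$ has at most four nonzero entries. Give the nonzero cells of row $r$ distinct labels $l(r,u)\in\{1,2,3,4\}$. Assign to each row $r$ its own copy of $\mathbb R^5$. In that copy, let $e_{r0},\dots,e_{r4}$ be the columns of the orthogonal matrix $I-\frac25\mathbf 1\mathbf 1^\top$. Their coordinates are $3/5$ and $-2/5$. For each column $u$ of $G$, put

$$g_u=\sum_{r:\,G_{ru}\ne0}\left(\tfrac13G_{ru}\,e_{r0}+e_{r,l(r,u)}\right).$$

On the copies appearing in this sum, all coordinates of $g_u$ have modulus in $[1/5,4/5]$. Let $\chi_u$ be the indicator vector of those coordinates.

Let $L$ have as columns all the $e_{rl}$, $g_u$ and $\chi_u$. Obtain $L'$ by omitting the term $\frac13G_{ru}e_{r0}$ for the last cell. Then $\|L-L'\|_F=x_{N-1}/3$.

The matrix $L$ has $5(N+1)$ rows and $7(N+1)$ columns. It has at most 13 nonzero entries per row and 20 per column, each of modulus in $[1/5,1]$. Hence $\|L\|\le17$, and $L^\top L$ and $LL^\top$ have $O(N)$ nonzero entries. Since the $e_{rl}$ form an orthonormal basis, for $i\ne j$,

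$$(LL^\top)_{ij}=\sum_u\chi_u(i)\chi_u(j)\{1+g_u(i)g_u(j)\},$$

which is either zero or at least $9/25$. All these statements also hold for $L'$.

Take $N=\lfloor c\min(s,p)\rfloor$ with $c$ small, $B=\gamma L$, $B'=\gamma L'$ and $\beta=\gamma^2/5$. The two matrices other than $M_k$ involve only $B$ and $BB^\top$. So $\Sigma_0=\Sigma^{[k]}(B)$ lies in $\mathcal U_k(\beta)$, and likewise so does $\Sigma^{[k]}(B')$.

On the event of Lemma 3, write $\hat e_{rl}$ and $\hat g_u$ for the corresponding columns of $H$. If some $\hat e_{rl}$ is zero, property (a) gives an error of at least $2\gamma/5$ in $\hat\Sigma$, and we are done.

Otherwise $\hat e_{r0},\dots,\hat e_{r4}$ are nonzero, mutually orthogonal and supported on copy $r$, so they form a basis of that copy. For $l\ge1$, the vector $e_{rl}$ is orthogonal to all but at most one $g_u$, and $H$ inherits these relations. Parseval's identity therefore gives, for $u\ne v$,

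$$\langle\hat g_u,\hat g_v\rangle=(R^\top R)_{uv},\qquad\text{where } R_{ru}=\langle\hat g_u,\hat e_{r0}\rangle/\|\hat e_{r0}\|.$$

For the true vectors, $\langle g_u,g_v\rangle=(G^\top G)_{uv}/9$ and $\langle g_u,e_{r0}\rangle=G_{ru}/3$. Hence $R$ inherits the zeros of $G$. It also vanishes at the last cell, because $H$ inherits the zeros of $L'$.

By Lemma 4, $R_{ru}=0$ at a cell with $G_{ru}\ge a$. By property (b), $M_k(\hat\Sigma)$ vanishes at an entry whose true value is at least $\gamma^2a/3$. For $k=1$ this gives $\|\hat\Sigma-\Sigma_0\|\ge ca$. For $k=2$, either $\|\hat\Sigma-\Sigma_0\|\ge1/(2\tau)$ or $\|\hat\Omega-\Omega_0\|\le2\tau^2\|\hat\Sigma-\Sigma_0\|$, and the same conclusion follows. Finally, (5.3) gives $a\ge\frac12n^{-\exp\{-c\min(s,p)\}}$. □
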